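# The Exact Positive-Real Threshold of Least-Squares Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract—** The classical convergence theorems for least-squares (LS) adaptive laws require the transfer function $H$ of the error model to satisfy $\operatorname{Re}H>1/2$, whereas gradient laws need only $\operatorname{Re}H>0$. The exact threshold is determined for the scalar error model with $N$ parameters. If $\inf\operatorname{Re}H>\frac12-\frac1{2N}$, the LS law converges for every bounded, persistently exciting regressor. If the reverse strict inequality holds and $H\ne0$, it diverges for some such regressor. Two applications are given. For multivariable LS model-reference adaptive control, mean-square tracking is proved below the known gain bound, and it is shown that this bound cannot be lowered uniformly in the number of channels. For extended least squares, strong consistency under full-rate excitation is proved with the relaxed condition. Conversely, for every stable noise polynomial with $\min\operatorname{Re}(1/C)<1/2$, a bounded, persistently exciting input with sufficiently many channels makes the algorithm inconsistent with probability one under Gaussian noise.

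**Index Terms—** Adaptive control, least-squares, positive realness, persistent excitation, extended least squares.

## I. Introduction

Positive realness of the error model is the standard route to stability in adaptive control and recursive identification. Its form depends on the update law. A gradient law needs $\operatorname{Re}H>0$ [1], [2]. A least-squares (LS) law needs $\operatorname{Re}H>1/2$, as shown by Landau [3] and Ljung [4]. With $H=1/C$, where $C$ is the noise polynomial, this condition underlies the consistency theory of extended least squares (ELS) [5]–[7] and the stability theory of ELS-based self-tuning control [8].

Recently, [9] obtained a direct LS model-reference adaptive controller (LS-MRAC) for multivariable plants, building on [10], [11]. The constant $1/2$ governs that design in two ways. The error model is reduced to relative degree zero, and the adaptation gain must exceed $1/(2|d_i|)$ for each pivot $d_i$ of the high-frequency gain matrix.

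It is natural to ask whether $1/2$ belongs to the algorithm or only to its Lyapunov function. For stationary signals, averaging gives local stability as soon as $\operatorname{Re}H>0$ [2], [4]. The counterexamples for ELS in [12] rely on frequencies where $\operatorname{Re}H<0$. The condition was removed in [13] by changing the algorithm. The instability in [14] is caused by disturbances, and the recent convergence theorem [15] treats white noise, for which $H=1$. To our knowledge, these and related results do not decide what happens in the range $0<\operatorname{Re}H<1/2$ under persistent excitation (PE).

In this paper we show that, for the scalar error model with $N$ parameters and bounded PE regressors, the threshold is
$$\frac12-\frac1{2N}.$$
We also find the exact worst-case growth exponent of the parameter error when $\inf\operatorname{Re}H<1/2$. The threshold equals the gradient threshold for $N=1$ and tends to the Landau–Ljung threshold as $N\to\infty$. The case of equality is not decided.

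A further contribution is the transfer of both directions to LS-MRAC and ELS, where the regressor is generated by the algorithm itself. In each case the sufficient condition is relaxed by an amount that depends on the dimension, and $1/2$ is shown to be the best constant valid in all dimensions. The counterexamples use several input channels and signals with nonstationary covariance.

The paper is organized as follows. Section II states the error models. Section III designs the destabilizing signals. Section IV contains the convergence analysis, and Section V gives examples.

## II. Least-Squares Error Models

The basic error model and the update laws are
$$e=H(s)[z],\qquad z=\xi^T\tilde\theta, \tag{1}$$
$$\dot{\tilde\theta}=-R\,\xi\,e,\qquad \dot R=-R\,\xi\xi^TR,\qquad R(0)=R(0)^T>0, \tag{2}$$
where $\xi,\tilde\theta\in\mathbb R^N$ and $e$ is scalar. Any constant adaptation gain is absorbed in $H$. The assumptions are:

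1. $H\neq0$ is real, rational and proper, and is realized with a Hurwitz state matrix and an arbitrary initial state;
2. $\xi$ is piecewise continuous and bounded.

The regressor is PE if $\int_t^{t+T}\xi\xi^T\ge\eta I$ for some $T,\eta>0$ and all $t\ge0$. Sums replace integrals in discrete time. We write
$$\kappa=\inf_\omega\operatorname{Re}H(j\omega),\qquad J=R^{-1},\qquad V=\tilde\theta^TJ\tilde\theta .$$
Thus $\dot J=\xi\xi^T$. The letter $c$ denotes positive constants whose value may change.

### A. Multivariable LS-MRAC

In [9], the plant $y=P(s)u$ is $m\times m$ and minimum phase, with uniform relative degree one and observability index $\nu$. Its high-frequency gain is $K_p=L_pD_pU_p$, with $L_p$ and $U_p$ unit lower and upper triangular and $D_p=\operatorname{diag}\{d_i\}$. The signs of the $d_i$ are known.

Let $L(s)=s+a$ with $a>0$, let $y_m=L^{-1}r$ with $r$ bounded and piecewise continuous, and let $e_0=y-y_m$. The vector $\omega\in\mathbb R^{2m\nu}$ collects $y$, $r$ and the usual state variable filters of $u$ and $y$. Set
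$$\Omega_i=(\omega,u_{i+1},\dots,u_m),\qquad \xi_i=L^{-1}\Omega_i\in\mathbb R^{N_i},\qquad N_i=2m\nu+m-i.$$
The controller is
$$u_i=\Omega_i^T\Theta_i+\xi_i^T\dot\Theta_i,\qquad \dot\Theta_i=-\gamma\operatorname{sign}(d_i)R_i\xi_ie_{0i},\qquad \dot R_i=-R_i\xi_i\xi_i^TR_i, \tag{3}$$
with $\gamma>0$ and $R_i(0)>0$.

The parametrization of [9], applied with the factor $U_p$, gives constant vectors $\Theta_i^*$ such that
$$e_0=L_pD_p\,z+\epsilon,\qquad z_i=\xi_i^T\tilde\Theta_i,\qquad \tilde\Theta_i=\Theta_i-\Theta_i^* . \tag{4}$$
Here $\epsilon$ decays exponentially, and it vanishes if the plant, model and filters start at rest. Row $i$ is therefore of the form (1)–(2) with $H=\kappa_i:=\gamma|d_i|$, forced by $\epsilon$ and the earlier rows. The hypothesis of [9, Theorem 1] is $\kappa_i>1/2$ for all $i$.

### B. Extended least squares

Consider the ARMAX model
$$y_{t+1}=\theta^T\phi_t^\circ+w_{t+1},\qquad \phi_t^\circ=(\varphi_t,w_t,\dots,w_{t-d+1})\in\mathbb R^N, \tag{5}$$
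where $\varphi_t$ contains measured inputs and outputs. The last $d$ entries of $\theta$ form the vector $c^*$. The polynomial $C(\lambda)=1+\sum_ic_i^*\lambda^i$ has no zeros in $|\lambda|\le1$, and also denotes the corresponding filter in the backward shift.

ELS uses $\phi_t=(\varphi_t,\psi_t)$, where $\psi_t=(\hat w_t,\dots,\hat w_{t-d+1})$, and
$$\begin{aligned}
J_{t+1}&=J_t+\phi_t\phi_t^T,\qquad J_0>0,\\
\theta_{t+1}&=\theta_t+J_{t+1}^{-1}\phi_t\,(y_{t+1}-\theta_t^T\phi_t),\\
\hat w_{t+1}&=y_{t+1}-\theta_{t+1}^T\phi_t .
\end{aligned}\tag{6}$$
With $\tilde\theta_t=\theta_t-\theta$ and $z_t=\phi_t^T\tilde\theta_{t+1}$, these equations give
$$J_t(\theta_{t+1}-\theta_t)=\phi_t\hat w_{t+1},\qquad C[\hat w-w]_{t+1}=-z_t. \tag{7}$$
For ELS we set $\kappa=\min_\omega\operatorname{Re}\,1/C(e^{j\omega})$.

## III. Design Procedure

The idea is easiest to see for constant $H=\kappa<1/2$. Multiplying the information in the direction of the parameter error by $\rho$ multiplies $V$ by $\rho^{1-2\kappa}$. At a bounded cost, a fixed fraction of the error can then be moved to a direction that has not yet been used. Doing this once in each direction multiplies $V$ by about $\rho^{N(1-2\kappa)}$, while $J$ is multiplied only by about $\rho$.

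### A. One stage

For a matrix function $\mathcal M>0$ on $[1,\Lambda]$ and a constant matrix $\mathcal K$, consider
$$\bar J(\tau)=I+\int_1^\tau\mathcal M,\qquad \frac{dx}{d\tau}=-\bar J^{-1}\mathcal M^{1/2}\mathcal K\mathcal M^{1/2}x,\qquad x\in\mathbb R^n. \tag{8}$$
Denote its transition matrix over $[1,\Lambda]$ by $\Lambda^{-1/2}\Psi$.

**Lemma 1.** *Let $\kappa_0<1/2$ and $\kappa_0\ne0$. There is $c_0>0$ such that, for every large integer $\Lambda$, some piecewise constant $\mathcal M>0$ satisfies $\bar J(\Lambda)=\Lambda I$ and*
$$\|\Psi\|>c_0\Lambda^{n(1/2-\kappa_0)},\qquad \sigma_{\min}(\Psi)>1 \tag{9}$$
*for all $\mathcal K$ sufficiently close to $\kappa_0I$.*

*Proof.* By continuity, it suffices to take $\mathcal K=\kappa_0I$. Then $dx=-\kappa_0\bar J^{-1}(d\bar J)x$, so the transition matrix depends only on the path followed by $\bar J$. We first allow polygonal paths with positive semidefinite increments. The segment from $J_0$ to $J_0+A$ has transition matrix $(I+J_0^{-1}A)^{-\kappa_0}$. This settles $n=1$, so let $n\ge2$.

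Take noncommuting $A,B\ge0$ and a small $\varepsilon>0$. The two paths from $I$ that add $\varepsilon A$ and $\varepsilon B$ in opposite orders have transition matrices differing by
$$\varepsilon^2\kappa_0(1-\kappa_0)(AB-BA)+O(\varepsilon^3)\ne0 .$$
Complete both paths by the same segment to $gI$, where $g=1+\varepsilon\|A+B\|$. The resulting transition matrices are distinct and close to $I$. By Liouville's formula they have the same determinant. Hence one of them, say $T$, is not scalar.

Conjugating its path by an orthogonal matrix conjugates $T$. Thus, for each $i<n$, there is a path $\Gamma_i$ from $I$ to $gI$ whose transition matrix $T_i$ has a nonzero $(i+1,i)$ entry.

Now suppose that the current matrix $\bar J=J_0$ is diagonal, and put $X=\bar J^{1/2}x$. Two moves keep $\bar J$ diagonal at their endpoints:

- Multiplying its $i$th entry by $\rho$ multiplies $X$ by the diagonal matrix $E_i$ having $\rho^{1/2-\kappa_0}$ in position $i$ and ones elsewhere.
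- Following $J_0^{1/2}\Gamma_iJ_0^{1/2}$ multiplies $\bar J$ by $g$ and $X$ by $\sqrt g\,T_i$.

Alternate these moves, starting from $I$, with $\rho=\Lambda/g^{n-1}$. The path ends at $\Lambda I$, and
$$\Psi=g^{(n-1)/2}E_nT_{n-1}E_{n-1}\cdots T_1E_1 .$$
The $(n,1)$ entry is a polynomial of degree $n$ in $\rho^{1/2-\kappa_0}$. Its leading coefficient is $g^{(n-1)/2}\prod_i(T_i)_{i+1,i}\neq0$. This proves the first inequality in (9).

Parametrize the path piecewise linearly on $[1,\Lambda]$, and replace $\bar J(\tau)$ by $(1-\eta)\bar J(\tau)+\eta\tau I$. For small $\eta>0$, the endpoints and the first inequality are preserved, and $\mathcal M\ge\eta I$. Finally,
$$\frac{d}{d\tau}\,x^T\bar Jx=(1-2\kappa_0)\,x^T\mathcal Mx>0\qquad(x\ne0),$$
which gives the second inequality. ∎

### B. Summary of the signal design

The stage is repeated on geometrically growing intervals, with a new orientation each time. The orientations are first drawn at random, and one realization is fixed at the end of each proof.

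**Table I. Destabilizing signal**

| Item | Definition |
|---|---|
| Stage $k\ge0$ | $t_k\le t<t_{k+1}$, with $t_k=\Lambda^k$ and $\tau=t/t_k$ |
| Orientations | $O_k$ independent and uniformly distributed on the orthogonal group |
| Carrier | $\zeta_i(t)=\sqrt2\cos\omega_it$, with distinct $\omega_i>0$ near $\omega_0$ |
| Signal | $\xi(t)=O_k\mathcal M(\tau)^{1/2}\zeta(t)$, and $\xi=0$ for $t<1$ |
| Averaged gain | $\mathcal K=\operatorname{diag}\{\operatorname{Re}H(j\omega_i)\}$, near $\kappa_0I$ with $\kappa_0=\operatorname{Re}H(j\omega_0)$ |
| Stage matrix | $\Psi_k=O_k\Psi O_k^T$ |

In discrete time, take $\omega_i\in(0,\pi)$ and replace $H(j\omega)$ by $1/C(e^{j\omega})$.

Each constant piece of $\mathcal M$ contributes only a bounded error when products of the sinusoids are replaced by their means. The same is true of each filter transient. Hence, uniformly in the orientations and in $t$ within stage $k$, the matrices $J=J(0)+\int_0^t\xi\xi^T$ and $G=\xi\,(H[\xi])^T$ satisfy
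$$\begin{aligned}
J(t)&=t_kO_k\bar J(\tau)O_k^T+o(t_k),\\
\int_{t_k}^tG&=t_kO_k\Big(\int_1^\tau\mathcal M^{1/2}\mathcal K\mathcal M^{1/2}\Big)O_k^T+o(t_k).
\end{aligned}\tag{10}$$
The signal is bounded. It is also PE, since $\mathcal M\ge\eta I$ and a long window of length $T$ meets only $O(\log T)$ pieces.

The next lemma is a standard form of averaging [2].

**Lemma 2.** *Suppose that $J$ and $G$ satisfy (10) and $\int_{t_k}^{t_{k+1}}\|G\|=O(t_k)$. Then the transition matrix of $\dot x=-J^{-1}Gx$ over stage $k$ is $\Lambda^{-1/2}\Psi_k+o(1)$. The same holds for $x_{t+1}=(I-J_t^{-1}G_t)x_t$ when $G_t$ is bounded.*

*Proof.* In the time $\tau$, the coefficient matrix is bounded in $\mathcal L_1[1,\Lambda]$. Let $\Delta$ be its difference from the coefficient of (8) conjugated by $O_k$. Integration by parts against the Lipschitz function $\bar J^{-1}$ shows that the primitive of $\Delta$ is uniformly $o(1)$.

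The difference of the two transition matrices is $\int\bar\Phi(\Lambda,\tau)\Delta(\tau)\Phi(\tau,1)\,d\tau$, where both transition factors have uniformly bounded variation. A second integration by parts proves the claim. In discrete time, each step differs from the corresponding matrix exponential by $O(t^{-2})$. ∎

The orientations ensure that no error direction escapes amplification. This device is familiar from products of isotropic random matrices [16].

**Lemma 3.** *Let $\alpha<n(1-2\kappa_0)-1$, and take $\Lambda$ sufficiently large in Lemma 1. Let $X_k$ be random vectors, or matrices with $n$ rows, adapted to a filtration $(\mathcal G_k)$. Suppose that $O_k$ is $\mathcal G_{k+1}$-measurable and independent of $\mathcal G_k$. Almost surely on the event that $X_k\ne0$ eventually and*
$$X_{k+1}=\Psi_kX_k+o(|X_k|), \tag{11}$$
*one has $|X_k|^2/t_k^{1+\alpha}\to\infty$. Here $|\cdot|$ is the Frobenius norm.*

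*Proof.* Let $v$ be a top right singular vector of $\Psi$, and $p$ a top left singular vector of $X_k$. Then
$$|\Psi_kX_k|\ge n^{-1/2}\|\Psi\|\,|X_k|\,|v^TO_k^Tp|.$$
The last factor is distributed as the modulus of one coordinate of a uniform unit vector, so its logarithm is integrable.

The variables $\log(|\Psi_kX_k|/|X_k|)$ are therefore bounded and have conditional means at least $\log\|\Psi\|-c_n$, where $c_n$ depends only on $n$. If $X_k=0$, replace it by a fixed unit element in this definition. The martingale strong law and (11) give
$$\liminf_k k^{-1}\log|X_k|\ge\log\|\Psi\|-c_n .$$
By (9), the right side exceeds $\frac{1+\alpha}2\log\Lambda$ for large $\Lambda$. ∎

## IV. Convergence Analysis

### A. The exact threshold

The following lemma combines the passivity estimate of [3], [4] with the log-determinant identity used in [17]. The shortage of passivity is charged to the growth of $\det J$.

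**Lemma 4.** *Consider (2) with $e=H[z]+f$, where $H$ starts at rest and $\xi,f$ are locally square integrable. For every $\delta>\max\{0,1-2\kappa\}$,*
$$V(T)+\int_0^Tz^2\le c\Big(V(0)+\int_0^Tf^2\Big)\Big(\frac{\det J(T)}{\det J(0)}\Big)^{\delta}, \tag{12}$$
*where $c$ depends only on $\kappa$ and $\delta$.*

*Proof.* We have $\dot V=z^2-2ze$. Causality and Parseval's identity give $\int_0^tzH[z]\ge\kappa\int_0^tz^2$. Put $\eta=\delta-1+2\kappa>0$. Since $-2zf\le\eta z^2+f^2/\eta$, for $t\le T$ we obtain
$$V(t)\le W(t):=V(0)+\eta^{-1}\int_0^Tf^2+\delta\int_0^tz^2 .$$
By the Cauchy–Schwarz inequality,
$$z^2\le V\,\xi^TR\xi=V\frac{d}{dt}\log\det J .$$
Thus $\dot W\le\delta W\frac d{dt}\log\det J$, and integration gives (12). ∎

**Theorem 1 (Exact Threshold).** *Consider (1)–(2) under assumptions 1) and 2).*

***(a)*** *For every $\beta>N\max\{0,1-2\kappa\}$, one has $\int_0^te^2=O(t^\beta)$. If $\xi$ is PE, then $|\tilde\theta(t)|^2=O(t^{\beta-1})$.*

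***(b)*** *Let $\kappa<1/2$. For every $R(0)$ and every $\alpha<N(1-2\kappa)-1$, there is a bounded PE regressor such that*
$$\limsup_{t\to\infty}t^{-\alpha}|\tilde\theta(t)|^2=\infty$$
*for all initial values of $\tilde\theta$ and of the state of $H$ outside a proper linear subspace.*

*Consequently, if $\kappa>\frac12-\frac1{2N}$, then $\tilde\theta\to0$ and $e\to0$ for every bounded PE regressor. If $\kappa<\frac12-\frac1{2N}$, then $\tilde\theta$ and $t^{-1}\int_0^te^2$ are unbounded for some bounded PE regressor and almost every initial condition.*

*Proof.* (a) Apply Lemma 4 with $\delta=\beta/N$ and $f$ equal to the free response of $H$. Boundedness of $\xi$ gives $\det J=O(t^N)$, and PE gives $J\ge ctI$ for large $t$.

(b) Choose $\omega_0>0$ such that $\kappa_0=\operatorname{Re}H(j\omega_0)$ is nonzero, is less than $1/2$, and satisfies $\alpha<N(1-2\kappa_0)-1$. This is possible because $H\ne0$. Use Table I with $n=N$ and $\Lambda$ as in Lemma 3.

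Realize $H$ as $\dot\chi=F\chi+gz$, $e=h^T\chi+h_0z$. Define $\dot Y=FY+g\xi^T$, $Y(0)=0$, and $\varsigma=\chi-Y\tilde\theta$. Then
$$e=(H[\xi])^T\tilde\theta+h^T\varsigma,\qquad \dot\varsigma=F\varsigma-Y\dot{\tilde\theta},\qquad |\dot{\tilde\theta}|\le\frac ct\big(|\tilde\theta|+|\varsigma|\big).$$

Suppose that $|\varsigma(t_k)|\le|\tilde\theta(t_k)|$. Gronwall's inequality bounds $|\tilde\theta|+|\varsigma|$ by $c|\tilde\theta(t_k)|$ throughout the stage. Since $F$ is Hurwitz, there is $\lambda>0$ such that
$$|\varsigma(t)|\le c\big(e^{-\lambda(t-t_k)}+t_k^{-1}\big)|\tilde\theta(t_k)| .$$
The contribution of $\varsigma$ to $\tilde\theta(t_{k+1})$ is therefore $O(t_k^{-1})|\tilde\theta(t_k)|$. By Lemma 2, $X_k=\sqrt{t_k}\,\tilde\theta(t_k)$ satisfies (11), uniformly in the orientations. For all $k$ beyond a deterministic $k_0$, it also follows that $|\varsigma(t_{k+1})|\le|\tilde\theta(t_{k+1})|$, so the argument can be repeated.

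Start at $t_{k_0}$ with $\varsigma=0$ and a fixed $\tilde\theta\neq0$. Lemma 3 gives $t_k^{-\alpha}|\tilde\theta(t_k)|^2\to\infty$ almost surely. Fix one such realization. For the resulting regressor the system is linear, so this solution extends back to $t=0$. The solutions with $|\tilde\theta|^2=O(t^\alpha)$ thus form a proper subspace.

For the final statement, take $\beta<1$ or $\alpha>0$, respectively. In the second case, $\int_0^te^2=O(t)$ together with $|\dot{\tilde\theta}|\le c|e|/t$ would give $\tilde\theta=O(\log t)$, a contradiction. ∎

**Remark 1.** A strictly proper $H$ has $\kappa\le0$, so the divergent case occurs for every $N\ge2$ and every adaptation gain. At the level of the error model, the reduction to relative degree zero in [9]–[11] is therefore necessary for convergence with all bounded PE regressors.

### B. The gain condition of the LS-MRAC

**Theorem 2.** *Consider the closed loop of Section II-A.*

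***(a)*** *Suppose that*
$$\beta_0:=\sum_{i=1}^mN_i\max\{0,\,1-2\gamma|d_i|\}<1 .$$
*Then every solution exists for all $t\geq0$, and $\int_0^t|e_0|^2=O(t^\beta)$ for every $\beta>\beta_0$. If $m=1$ and the regressor corresponding to $y=y_m$ is PE, then also $\tilde\Theta_1\to0$ and $e_0\to0$.*

***(b)*** *Let the plant be $\dot y=A_py+k_pu$, with $y\in\mathbb R^m$, arbitrary $A_p$ and scalar $k_p\ne0$. Suppose that*
$$\gamma|k_p|<\frac12-\frac1{2m},$$
*and that the plant, model and filters start at rest. For any initial covariances and any initial estimate with $\tilde\Theta_m(0)\ne0$, there is a smooth bounded reference for which either the solution escapes in finite time or*
$$\limsup_{t\to\infty}\frac1t\int_0^t|e_0|^2>0 .$$
*This reference makes the regressor $\xi_m$ corresponding to $y=y_m$ PE.*

*Proof.* (a) We may take $\beta<1$. Choose $\delta_i>\max\{0,1-2\kappa_i\}$ with $\sum_iN_i\delta_i=\beta$, and put $Z=\int_0^t|z|^2$. In (4), the forcing of row $i$ is a linear combination of $\epsilon_i,z_1,\dots,z_{i-1}$. Applying Lemma 4 successively to the rows gives
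$$\sum_iV_i+Z\le c\prod_i\Big(\frac{\det J_i(t)}{\det J_i(0)}\Big)^{\delta_i}.$$

The filter $L^{-1}P^{-1}$ is proper and stable. Hence, up to decaying terms, every entry of $\xi_i$ is a proper stable filtering of $y$ or $r$. It follows that $\operatorname{tr}J_i\le c(1+t+Z)$, and so
$$\sum_iV_i+Z\le c(1+t+Z)^\beta .$$
Since $\beta<1$, the left side is at most $c(1+t)^\beta$.

On any finite interval, the parameters are therefore bounded, and $y$ and $L^{-1}u$ are square integrable. Thus $L^{-1}\omega$ is bounded. Up to decaying terms, $L^{-1}u_i=\xi_i^T\Theta_i$, which bounds $\xi_m,\dots,\xi_1$ in turn. Then $e_0$, $\dot\Theta_i$ and $\omega$ are bounded, and (3) bounds $u_m,\dots,u_1$. This excludes finite escape.

For $m=1$, the regressor differs from its bounded model value by a stable filtering of $e_0$, plus decaying terms. The difference has energy $o(t)$, so $J_1\ge ctI$ eventually and $\tilde\Theta_1\to0$. A small-gain argument in (4) then shows that $e_0$ is bounded and tends to zero.

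(b) Put $\kappa_0=\gamma|k_p|$. Use Lemmas 1 and 3 with $n=m$, $\mathcal K=\kappa_0I$ and $\alpha=0$.

Replace the carrier by a smooth signal $\zeta$ of period one. Its components are translates of a single pulse, have disjoint supports in $(0,1)$, and satisfy $\int_0^1\zeta_i^2=1$. Let $\varpi^2=\int_0^1\dot\zeta_i^2$. Define $p=0$ on $[0,1)$ and, in stage $k$,
$$p(t)=O_k\mathcal M(\lfloor t\rfloor/t_k)^{1/2}\zeta(t),\qquad r=L(s)^2p .$$
The reference is smooth and bounded. The regressor of the last row is
$$\xi:=\xi_m=(p,\ \dot p+ap)+(L^{-1}e_0,\ 0).$$

The LS law is covariant under constant linear changes of the regressor, so we may replace the first term by $(p,\dot p/\varpi)$. On each interval between consecutive positive integers, the Gram matrix of this vector consists of two copies of $O_k\mathcal MO_k^T$ on the diagonal. In particular, it is PE.

Here $L_p=I$ and $\epsilon=0$, so
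$$\dot{\tilde\Theta}_m=-\kappa_0R_m\xi\xi^T\tilde\Theta_m,\qquad V_m(t)=V_m(0)+\frac{1-2\kappa_0}{k_p^2}\int_0^te_{0m}^2 . \tag{13}$$
In particular, $\tilde\Theta_m$ never vanishes.

Consider the event that the solution is global and $\int_0^t|e_0|^2=o(t)$. On this event, $L^{-1}e_0$ has energy $o(t)$. Thus (10) holds for $J_m$ and $G=\kappa_0\xi\xi^T$, with two identical diagonal blocks. Arrange $\sqrt{t_k}\,\tilde\Theta_m(t_k)$ as an $m\times2$ matrix $X_k$, set to zero after an escape. Lemma 2 gives (11).

Lemma 3 now gives $V_m(t_k)/t_k\to\infty$ almost surely on the event, whereas (13) gives $V_m(t)=o(t)$. The event has probability zero, and almost any realization supplies the required reference. ∎

### C. Extended least squares

We use two estimates from [17, Lemma 2]. Let $(w_t,\mathcal F_t)$ be a martingale difference sequence with
$$\sup_t\mathbb E(|w_{t+1}|^{s}\mid\mathcal F_t)<\infty\quad\text{a.s., for some }s>2. \tag{14}$$
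For adapted $p_t$ and adapted $h_t\in[0,1]$, almost surely,
$$\sum p_tw_{t+1}=o\Big(\sum p_t^2\Big)+O(1),\qquad \sum h_tw_{t+1}^2=O\Big(1+\sum h_t\Big). \tag{15}$$

**Theorem 3.** *Consider (5)–(6), with deterministic initial values.*

***(a)*** *Let $\kappa>\frac12-\frac1{2N}$. Assume (14), and let $\varphi_t$ be adapted with $\sum_{s\le t}|\varphi_s|^2=O(t)$ a.s. Then, for every $\beta>N\max\{0,1-2\kappa\}$,*
$$\sum_{s\le t}(\hat w_s-w_s)^2=O(t^\beta)\quad\text{a.s.}$$
*If also $\liminf t^{-1}\lambda_{\min}\big(\sum_{s\le t}\phi_s^\circ\phi_s^{\circ T}\big)>0$ a.s., then $|\tilde\theta_t|^2=O(t^{\beta-1})$ a.s. In particular, ELS is strongly consistent.*

***(b)*** *Let $\kappa<1/2$ and $n>1/(1-2\kappa)$. Consider*
$$y_{t+1}=b^Tu_t+C[w]_{t+1},\qquad \varphi_t=u_t\in\mathbb R^n,$$
*with independent standard Gaussian $w_t$. For any $b$ and any initial values, there is a deterministic, bounded PE input such that, with probability one,*
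$$\theta_t\not\to\theta\qquad\text{and}\qquad\limsup_{t\to\infty}\frac1t\sum_{s\le t}(\hat w_s-w_s)^2>0 .$$

*Proof of (a).* Put
$$V_t=\tilde\theta_t^TJ_t\tilde\theta_t,\quad Z_t=\sum_{s<t}z_s^2,\quad D_t=\frac{\det J_t}{\det J_0},\quad h_t=\phi_t^TJ_{t+1}^{-1}\phi_t=1-\frac{D_t}{D_{t+1}} .$$
From (7),
$$V_{t+1}\le V_t+z_t^2+2z_t\hat w_{t+1}. \tag{16}$$
By (6), $z_t-h_tw_{t+1}$ is $\mathcal F_t$-measurable. Also $\sum_{s<t}h_s\le\log D_t$. Hence (15) gives
$$\sum_{s<t}z_sw_{s+1}=o(Z_t)+O(1+\log D_t).$$

Fix $\delta$ with $\max\{0,1-2\kappa\}<\delta<\min\{\beta,1\}/N$. Apply Parseval's identity to the second equation in (7), and sum (16). For $t\le T$, this yields
$$V_t\le W_t:=\delta Z_t+c(1+\log D_T),$$
with a random constant $c$ independent of $t$ and $T$.

Since $z_t^2\le h_tV_{t+1}$, we have $(1-\delta h_t)W_{t+1}\le W_t$. Moreover, $1-\delta h_t\ge(1-h_t)^\delta$. Therefore
$$W_T\le c(1+\log D_T)D_T^\delta .$$
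Equation (7) also gives $\sum_{s\le T}(\hat w_s-w_s)^2=O(1+Z_T)$, so $D_T=O((T+Z_T)^N)$. As $N\delta<\min\{\beta,1\}$, it follows that $V_T+Z_T=O(T^\beta)$ and $Z_T=o(T)$. Thus $\phi-\phi^\circ$ has energy $o(t)$. The excitation hypothesis then gives $J_t\ge ctI$ eventually, which completes the proof. ∎

*Proof of (b).* Choose $\omega_0\in(0,\pi)$ so that $\kappa_0=\operatorname{Re}\,1/C(e^{j\omega_0})$ is nonzero and $n(1-2\kappa_0)>1$. Let $u$ be the signal of Table I, with $\alpha=0$ in Lemma 3 and orientations independent of $w$.

Write $\tilde\theta_t=(\tilde b_t,\ \hat c_t-c^*)$, and define, for $k\ge2$,
$$X_k=\sqrt{t_k}\,\tilde b_{t_k},\qquad B_k=\max_{s\le t_{k+1}}\sqrt{s+1}\,|\tilde b_s|,\qquad \ell_k=\sqrt{\log k}.$$
We show that $\mathcal E=\{\tilde\theta_t\to0\}$ has probability zero. In Steps 1–4 we condition on the input, and all estimates hold almost surely on $\mathcal E$.

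The following fact is used repeatedly. Let $p_s$ be adapted and $v_k>0$ deterministic.

> **(M)** If $\sum|p_s|^2$ over stage $k$ is $o(v_k)$, then the partial sums of $p_sw_{s+1}$ over that stage are uniformly $o(\sqrt{v_k}\,\ell_k)$. The same holds with $O$ in place of $o$.

Indeed, for scalar $p_s$, the Gaussian exponential supermartingale bounds by $2k^{-2}$ the probability that $\sum p_s^2\le\eta v_k$ and some partial sum exceeds $2\sqrt{\eta v_k}\,\ell_k$ in modulus. The Borel–Cantelli lemma, for rational $\eta>0$, gives (M).

*Step 1: preliminary estimates.* On $\mathcal E$, we have $z_t^2\le o(1)|\phi_t|^2$. By (7),
$$\sum_{s\le t}(\hat w_s-w_s)^2=o(t).$$
Consequently, $J_t$ lies between two positive multiples of $tI$ for large $t$, and its off-diagonal block $J_t^{u\psi}$ is $o(t)$.

The residual satisfies
$$\hat w_{t+1}+\hat c_{t+1}^T\psi_t=C[w]_{t+1}-u_t^T\tilde b_{t+1}. \tag{17}$$
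This recursion is exponentially stable because $\hat c_t\to c^*$. Since $w_t=O(\sqrt{\log t})$, the same bound holds for $\hat w_t$. Thus $\theta_{t+1}-\theta_t=O(\log t/t)$.

*Step 2: splitting the residual.* Write $\hat w=\hat w'+\hat w''$, where $\hat w'$ is the zero-state response of (17) to its last term. For $t<t_{k+1}$, stability gives $\hat w'_t=O(B_k/\sqrt t)$. Replacing $\hat c_t$ by $c^*$ and using the slow variation of $\tilde b_t$, we obtain
$$\hat w'_{t+1}=-(C^{-1}[u])_t^T\tilde b_t+o(B_k/\sqrt t)+O(\log t/t). \tag{18}$$

For a coefficient vector $\hat c$ in a small ball around $c^*$, let $f_i(\hat c)$ be the impulse response of $C/\hat C-1$, where $\hat C$ is the corresponding polynomial. Set $f_i=0$ outside this ball. Inside it, the $f_i$ and their derivatives decay geometrically in $i$, uniformly, and $f_i(c^*)=0$.

The signal $w_t+\sum_if_i(\hat c_t)w_{t-i}$ satisfies the recursion for $\hat w''$ up to an error $O(\log^2t/t)$. By stability and slow variation,
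$$\hat w''_t-w_t=\sum_{i\ge0}f_i(\hat c_{t-i-1})\,w_{t-i}+O(\log^2t/t).$$

Multiply this by a fixed bounded deterministic sequence $g_t$, sum, and interchange the order of summation. Apart from an error $O(\log^2t_k)$, the result is a sum of terms $p_sw_{s+1}$ with
$$p_s=\sum_ig_{s+1+i}f_i(\hat c_s)\to0 .$$
These coefficients are adapted. By (M), uniformly for $t$ in stage $k$,
$$\sum_{s=t_k}^tg_s(\hat w''_s-w_s)=o(\sqrt{t_k}\,\ell_k). \tag{19}$$
Fixed shifts of the index do not affect this estimate.

*Step 3: the recursion over one stage.* Let $J_t^{uu}$ be the input block of $J_t$, which is deterministic given the input. Put $Q_t=(J_t^{uu})^{-1}J_t^{u\psi}$. Step 1 gives $Q_t\to0$. Summing (19) and (M) over the preceding stages, and using the bound on $\hat w'$, also gives
$$Q_t=O\big((B_k+\ell_k)/\sqrt{t_k}\big)$$
in stage $k$.

The input block of (7) reads
$$\tilde b_{t+1}-\tilde b_t=(J_t^{uu})^{-1}u_t\hat w_{t+1}-Q_t(J_t^{-1}\phi_t)_\psi\,\hat w_{t+1},$$
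where the subscript $\psi$ selects the last $d$ entries. In the last term, split $\hat w=w+(\hat w-w)$.

- The part containing $w$ has coefficients whose squares sum to $o(1/t_k)$ over the stage. By (M), its partial sums are $o(\ell_k/\sqrt{t_k})$.
- For the other part, the Cauchy–Schwarz inequality gives $\sum|J_t^{-1}\phi_t|\,|\hat w_{t+1}-w_{t+1}|=o(1)$ over the stage.

Apply (18) and (19) to the first term. We obtain
$$\tilde b_{t+1}=\big(I-(J_t^{uu})^{-1}u_t(C^{-1}[u])_t^T\big)\tilde b_t+(J_t^{uu})^{-1}u_tw_{t+1}+\varrho_t, \tag{20}$$
where the partial sums of $\varrho_t$ over stage $k$ are uniformly $o((B_k+\ell_k)/\sqrt{t_k})$.

For large $k$, the transition matrices $\Phi$ of (20) within a stage are bounded and have bounded inverses. They change by $O(1/t_k)$ per step. Variation of constants, summation by parts and (M) therefore give
$$B_k=O\Big(\ell_k+\max_{j\le k}|X_j|\Big).$$
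Together with Lemma 2, this yields
$$X_{k+1}=\Psi_kX_k+\mathcal N_k+o\Big(\ell_k+\max_{j\le k}|X_j|\Big), \tag{21}$$
where
$$\mathcal N_k=\sqrt{t_{k+1}}\sum_{s=t_k}^{t_{k+1}-1}\Phi(t_{k+1},s+1)(J_s^{uu})^{-1}u_sw_{s+1}.$$

The vector $\mathcal N_k$ is centered Gaussian and independent of $\mathcal F_{t_k}$, and $\mathcal N_k=O(\ell_k)$ by (M). The matrix multiplying $u_s$ in the sum has singular values of order $1/t_k$ and changes by $O(t_k^{-2})$ per step. Since $u$ is PE, the covariance of $\mathcal N_k$ is at least $c_1I$ for large $k$, with $c_1>0$.

*Step 4: the error leaves the noise level.* Put $\sigma=\sigma_{\min}(\Psi)>1$. Consider the part of $\mathcal E$ where $X_k=O(\ell_k)$. For each fixed $l$, iteration of (21) gives
$$X_{k+l}=\Psi_{k+l-1}\cdots\Psi_kX_k+\widetilde{\mathcal N}_k+o(\ell_k).$$
Here $\widetilde{\mathcal N}_k$ is centered Gaussian, independent of $\mathcal F_{t_k}$, with covariance at least $c_1\sigma^{2l-2}I$.

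Given $\mathcal F_{t_k}$, the sum of the first two terms has norm at least $\sqrt{c_1}\,\sigma^{l-1}\ell_k$ with probability no smaller than the standard Gaussian tail at $\ell_k$. That tail exceeds $1/k$ for large $k$. The conditional Borel–Cantelli lemma, along the multiples of $l$, gives
$$\limsup_k|X_k|/\ell_k\ge\sqrt{c_1}\,\sigma^{l-1}.$$
Since $l$ is arbitrary, $|X_k|/\ell_k$ is unbounded almost surely on $\mathcal E$.

Take a sufficiently late record time of $|X_k|/\ell_k$. At that time the ratio is large and $|X_k|=\max_{j\le k}|X_j|$. By (21),
$$|X_{k+1}|\ge\tfrac{1+\sigma}2|X_k| .$$
Both properties then hold at $k+1$, since $\ell_{k+1}/\ell_k\to1$. Thus $X_k$ grows geometrically from this time on, and (21) reduces to (11).

*Step 5: conclusion.* Remove the conditioning on the input. Lemma 3 gives $|\tilde b_{t_k}|\to\infty$ almost surely on $\mathcal E$, so $\mathbb P(\mathcal E)=0$. By Fubini's theorem, this remains true for some fixed realization of the input.

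Finally, suppose that $\sum_{s\le t}(\hat w_s-w_s)^2=o(t)$. Then $Z_t=o(t)$ by (7), and $V_t=o(t)$ by (16) and the Cauchy–Schwarz inequality. Also $J_t\ge ctI$ eventually, so $\tilde\theta_t\to0$. This event therefore has probability zero as well. ∎

**Remark 2.** In Theorem 3(b), the one-step predictor also fails to be asymptotically optimal. Let $\varepsilon_{t+1}=y_{t+1}-\theta_t^T\phi_t$. Then
$$\hat w_{t+1}-w_{t+1}=(1-h_t)(\varepsilon_{t+1}-w_{t+1})-h_tw_{t+1}.$$
If $\sum_{s\le t}(\varepsilon_s-w_s)^2=o(t)$, then $\log D_t=O(\log t)$, and (15) gives $\sum_{s\le t}(\hat w_s-w_s)^2=o(t)$. The theorem excludes this almost surely.

## V. Examples

*Example 1.* Let $H=\kappa>0$ be constant. The gradient law converges exponentially for every bounded PE regressor [1]. With two parameters, the LS law converges for all such regressors if $\kappa>1/4$, and diverges for some of them if $\kappa<1/4$. With ten parameters, the threshold is $0.45$.

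*Example 2.* The visual servoing plant in [9] has $d_1=\cos1$ and $d_2=0.5/\cos1$. With the full regressors, $N_1=5$ and $N_2=4$. The condition of [9] is $\gamma>0.5/\cos1\approx0.925$. Theorem 2(a) gives the weaker conclusion of mean-square tracking for $\gamma>0.4/\cos1\approx0.740$.

*Example 3.* Let $C(\lambda)=(1+\lambda/2)^2$. With $v=5/4+\cos\omega$,
$$\operatorname{Re}\frac1{C(e^{j\omega})}=\frac12-\frac1{4v}+\frac9{32v^2},$$
so $\kappa=4/9$. The classical condition fails, although $1/C$ is strictly positive real. Under the hypotheses of Theorem 3(a), ELS is strongly consistent for every model with this noise polynomial and at most eight parameters. With ten inputs, Theorem 3(b) provides a bounded PE input for which it is almost surely inconsistent.

## VI. Conclusion

For the scalar LS error model with $N$ parameters and bounded PE regressors, the positive-real threshold is $\frac12-\frac1{2N}$. The classical constant $1/2$ can thus be lowered in each fixed dimension, but no smaller constant works in all dimensions. Both conclusions also hold for mean-square tracking by the LS-MRAC and for strong consistency of ELS. For these two algorithms, the sufficient and necessary bounds obtained here do not coincide in a fixed dimension. Closing that gap, deciding the case of equality in Theorem 1, and treating regressors generated by a single input remain open.

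## References

[1] P. A. Ioannou and J. Sun, *Robust Adaptive Control*. Prentice Hall, 1996.

[2] B. D. O. Anderson *et al.*, *Stability of Adaptive Systems: Passivity and Averaging Analysis*. MIT Press, 1986.

[3] I. D. Landau, "Unbiased recursive identification using model reference adaptive techniques," *IEEE Trans. Autom. Control*, vol. 21, pp. 194–202, 1976.

[4] L. Ljung, "On positive real transfer functions and the convergence of some recursive schemes," *IEEE Trans. Autom. Control*, vol. 22, pp. 539–551, 1977.

[5] V. Solo, "The convergence of AML," *IEEE Trans. Autom. Control*, vol. 24, pp. 958–962, 1979.

[6] T. L. Lai and C. Z. Wei, "Extended least squares and their applications to adaptive control and prediction in linear systems," *IEEE Trans. Autom. Control*, vol. 31, pp. 898–906, 1986.

[7] H. F. Chen and L. Guo, "Convergence rate of least-squares identification and adaptive control for stochastic systems," *Int. J. Control*, vol. 44, pp. 1459–1476, 1986.

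[8] L. Guo and H. F. Chen, "The Åström–Wittenmark self-tuning regulator revisited and ELS-based adaptive trackers," *IEEE Trans. Autom. Control*, vol. 36, pp. 802–812, 1991.

[9] L. Hsu, R. R. Costa, F. Lizarralde, and A. J. Peixoto, "Arbitrarily fast multivariable least-squares MRAC," arXiv:2412.19601, 2024.

[10] R. R. Costa, "Lyapunov design of least-squares model reference adaptive control," in *Proc. IFAC World Congress*, 2020.

[11] R. R. Costa, "Least-squares model-reference adaptive control with high-order parameter tuners," *Automatica*, vol. 163, art. 111544, 2024.

[12] L. Ljung, T. Söderström, and I. Gustavsson, "Counterexamples to general convergence of a commonly used recursive identification method," *IEEE Trans. Autom. Control*, vol. 20, pp. 643–652, 1975.

[13] L. Guo and D. Huang, "Least-squares identification for ARMAX models without the positive real condition," *IEEE Trans. Autom. Control*, vol. 34, pp. 1094–1098, 1989.

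[14] S. Xu and C. Li, "On instability of LS-based self-tuning systems with bounded disturbances," arXiv:1901.02128, 2019.

[15] Z. Liu, "Control and identification in least-squares self-tuning regulation with unknown input gain," arXiv:2609.11831, 2026.

[16] J. E. Cohen and C. M. Newman, "The stability of large random matrices and their products," *Ann. Probab.*, vol. 12, pp. 283–310, 1984.

[17] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, pp. 154–166, 1982.
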